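\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\Eu}{\mathcal E}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Po}{\mathcal P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bfseries Asymptotic Efficiency of Ordinal Patterns against Isotropic Pairwise Dependence in Irregular Spatial Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
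\maketitle

\begin{abstract}
Nearest-neighbour ordinal patterns yield distribution-free tests of spatial independence on irregular point clouds in $\R^d$, $d\ge2$. Their frequencies record neither the observed values nor the positions of the sites. We determine how much power this costs. Suppose that the cloud is locally equidistributed, and that the alternative has a pairwise score whose weights are a continuous, sufficiently fast decaying function of distance, in units of the local spacing, or a finitely supported function of neighbour order. Then the efficiency of the frequencies tends to one as the embedding dimension $m$ grows. Under local asymptotic normality, one linear combination of them attains the Neyman--Pearson power. For uniformly scattered sites we find the rate up to logarithms. With a symmetric score kernel, the loss is at least $c\,m^{-1/d}$ for every nonzero square-integrable distance weight, and it is at most $C\,m^{-1/d}\log^2m$ for Schwartz weights with the Gaussian or a Lipschitz kernel. Finally, for an ergodic isotropic field with continuous marginal, observed at independent Poisson sites, the pattern distributions of all lengths determine the two- and three-point copulas almost everywhere. They do not determine the four-point copulas.
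\end{abstract}

\section{Introduction}

Symbolic methods gain robustness by discarding information, so it matters whether the discarded information was needed. For piecewise monotone interval maps, Bandt, Keller and Pompe (2002) showed that the ordinal patterns of Bandt and Pompe (2002) retain the entropy. For a test, the quantity to be retained is power.

To make this precise, let $X_s$ be observed at each site $s$ of a point cloud $\V_n\subset\R^d$, and consider
\[
\mathcal H_0:\ (X_s)_{s\in\V_n}\ \text{i.i.d.}
\]
Against a Gaussian spatial autoregression with known weights, the score test is Moran's test (Burridge, 1980). It uses the values and the positions of all sites.

Several symbolic tests of $\mathcal H_0$ are available. L\'opez et al.\ (2010) introduced symbolic entropy for spatial data, and Wei\ss{} and Kim (2024) developed ordinal-pattern tests on lattices. Micali, Garn\'es-Galindo, Matilla-Garc\'ia and Ruiz-Mar\'in (2026) carried ordinal patterns to irregular clouds. They list each site and its $m-1$ nearest neighbours by distance, record the relative order of the $m$ values, and count how often each order occurs. They study power by simulation for $m=3,4$. Among their open questions are the choice of $m$ and the use of the spatial configuration as additional information.

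The existing efficiency theory does not apply to these counts. Rank tests are efficient in many problems (H\'ajek and \v Sid\'ak, 1967; Hallin, Ingenbleek and Puri, 1985), but they know which rank belongs to which design point. Baringhaus and Gr\"ubel (2026) compare pattern tests of length four for i.i.d.\ bivariate samples. Ordinal embedding recovers a cloud from its neighbour relations (Terada and von Luxburg, 2014), but the counts do not record those relations.

Irregularity creates a real obstacle. On a lattice, two positions in a pattern always correspond to the same lag. In a random cloud, the $k$th and $(k+1)$th neighbours of a site are usually far from each other, and the pattern does not say which of its entries are adjacent. A single pattern keeps a vanishing fraction of the information in its block (Remark~\ref{rem:single}).

We show that the frequencies of the overlapping patterns are nevertheless efficient against isotropic pairwise alternatives, if the cloud is locally equidistributed (Theorem~\ref{thm:eff}). The reason is tomographic. A distant site orders a small group of points according to their projection on the line of sight. Adding over all distant sites adds over all directions, and a suitable filter inverts the resulting Radon transform. The inversion formula is the classical one behind filtered back-projection (Natterer, 1986) and turning bands (Matheron, 1973). What appears to be new is that it can be carried out on the pattern counts alone.

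For uniformly scattered sites we also prove that no linear combination of the frequencies improves on the rate of this construction by more than logarithms (Theorem~\ref{thm:rate}). For fixed isotropic fields at Poisson sites, we show that the patterns identify three-point laws and not four-point laws (Theorem~\ref{thm:id}).

Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:eff} states the efficiency theorems, and Section~\ref{sec:stat} constructs the test statistic. Section~\ref{sec:id} treats identification, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Mathematical Framework}\label{sec:frame}

Throughout, $d\ge2$ and $\kappa$ is the volume of the unit ball. The cloud $\V_n$ is a finite subset of $\R^d$, deterministic or random, with $|\V_n|/n\to1$ in $L^1$. Usually $|\V_n|=n$. The \emph{uniform cloud} consists of $n$ independent uniform points in a cube of volume $n$. We identify a function $w$ on $[0,\infty)$ with the radial function $w(|x|)$ on $\R^d$.

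For $s\in\V_n$, list the sites as $s_0=s,s_1,s_2,\dots$ by increasing distance from $s$, breaking ties without reference to the observations. We call $k$ the \emph{index} of $s_k$ seen from the \emph{root} $s$. The block of $s$ is $B(s)=(s_0,\dots,s_{m-1})$, and $\Pi_s\in\mathcal S_m$ is the ordinal pattern of $(X_{s_0},\dots,X_{s_{m-1}})$. By the cone argument of Stone (1977), there is $\gamma=\gamma(d)$ such that
\begin{equation}\label{eq:stone}
\text{each site lies in at most $\gamma m$ blocks.}
\end{equation}
At unit density a block has radius about
\[
R=(m/\kappa)^{1/d}.
\]

Under $\mathcal H_0$ the $X_s$ are independent of the cloud and have a continuous distribution function $F$. Put $U_s=F(X_s)$. Except in Section~\ref{sec:id} and Appendix~\ref{app:id}, expectations are under $\mathcal H_0$ and include the cloud. Let $\hat p_n(\pi)=n^{-1}\#\{s:\Pi_s=\pi\}$. For $\varphi:\mathcal S_m\to\R$ with mean zero, define
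\[
T_n(\varphi)=\sqrt n\sum_{\pi\in\mathcal S_m}\varphi(\pi)\hat p_n(\pi)=n^{-1/2}\sum_s\varphi(\Pi_s),
\]
with $T_n=0$ if $|\V_n|<m$.

A \emph{kernel} is a function $h\in L^2([0,1]^2)$ whose integral in either variable vanishes. The \emph{Gaussian kernel} is $\Phi^{-1}(u)\Phi^{-1}(v)$. For weights $W$ depending on the cloud, the \emph{pair score} is
\[
\Delta_n(W,h)=n^{-1/2}\sum_{s\ne t}W_{st}\,h(U_s,U_t).
\]
Different unordered pairs contribute orthogonal terms, so
\begin{equation}\label{eq:norm}
\E\Delta_n(W,h)^2\le2\|h\|_2^2\,\|W\|_n^2,\qquad \|W\|_n^2:=n^{-1}\E\sum_{s\ne t}W_{st}^2 .
\end{equation}
For a score $\Delta_n$, the \emph{loss} at embedding dimension $m$ is
\[
D_m=\inf_\varphi\ \limsup_{n\to\infty}\ \E\bigl(\Delta_n-T_n(\varphi)\bigr)^2 .
\]
It is nonincreasing in $m$, because a long pattern determines the shorter ones. If $\E\Delta_n^2\to I>0$, the \emph{efficiency} is $e_m=1-D_m/I$. When the second moments converge, $e_m$ is the largest limiting squared correlation between $T_n(\varphi)$ and the score. This is the usual expression for Pitman efficiency (van der Vaart, 1998, Chapters 14 and 15).

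\section{Efficiency theorems for spatial ordinal patterns}\label{sec:eff}

Patterns do not change when the cloud is rescaled, so we measure distance in local units. Each site carries a scale $\ell_s>0$, which is $1$ for a homogeneous cloud of unit density. Set
\[
d_{st}=|t-s|/\ell_s,\qquad K_s=\sup_{\rho\ge1}\rho^{-d}\,\#\{t\in\V_n:d_{st}\le\rho\}.
\]

\begin{definition}\label{def:reg}
A site $s$ is $(R,\delta)$-regular if the rescaled cloud $V=(\V_n-s)/\ell_s$ satisfies
\[
\bigl|\,|V\cap S|-\vol S\,\bigr|\le\delta\,(\vol S+R^{d-1})
\]
for every set $S=\{z:|z-x|\in J,\ |z-y|-|z-x|\in J'\}$. Here $x\ne y$ have norm at most $2R$, and $J\subset[0,2R]$ and $J'\subset\R$ are intervals. We write $q_n(R,\delta)$ for $n^{-1}$ times the expected number of sites that are not regular.
\end{definition}

\begin{assumption}[Local equidistribution]\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] $\sup_n n^{-1}\E\sum_sK_s^2<\infty$.
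\item[(b)] There are $\delta_R>0$ such that, as $R\to\infty$,
\[
\delta_R^2R^{d-2}\log R\to0,\qquad\limsup_{n\to\infty}q_n(R,\delta_R)=O(R^{-d}).
\]
\end{enumerate}
\end{assumption}

In the plane, a relative counting error $o((\log R)^{-1/2})$ is enough. Lemma~\ref{lem:clouds} verifies the assumption for i.i.d.\ sites with any continuous positive density on a closed cube. It also covers a class of stationary point processes containing Poisson, cluster and hard-core models.

\begin{theorem}\label{thm:eff}
Suppose that Assumption~\ref{ass} holds. Let $\Delta_n$ be a finite sum of pair scores, each with an arbitrary kernel and with weights of one of the following forms:
\begin{enumerate}
\item[(i)] $W_{st}=w(d_{st})$, where $w$ is continuous and $w(r)=O(r^{-\beta})$ as $r\to\infty$ for some $\beta>d/2$;
\item[(ii)] $W_{st}=\mathbf 1\{t=s_j\}$ for a fixed $j\ge1$.
\end{enumerate}
Then $D_m\to0$ as $m\to\infty$.
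\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:eff}, let $P_{n,\theta}$ be alternatives to the null law $P_{n,0}$ such that, under $P_{n,0}$,
\begin{equation}\label{eq:lan}
\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta\Delta_n-\frac{\theta^2I}2+o_P(1),\qquad\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,I),\quad I>0 .
\end{equation}
For every sequence $m_n\to\infty$ with $m_n\le n/2$, there are functions $\varphi_n$ on $\mathcal S_{m_n}$ with $T_n(\varphi_n)-\Delta_n=o_P(1)$. The test that rejects when $T_n(\varphi_n)>z_{1-\alpha}\sqrt I$ has asymptotic level $\alpha$ for every continuous $F$. For $\theta>0$ its limiting power is $1-\Phi(z_{1-\alpha}-\theta\sqrt I)$. No test of asymptotic level $\alpha$ does better, even if it uses all values and all locations.
\end{corollary}

The proofs are in Appendix~\ref{app:eff}. The same vector of frequencies serves all these alternatives, and only the coefficients $\varphi_n$ change.

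\medskip\noindent\textbf{Example.}
Consider the autoregression $\mathbf X=(\mathrm{Id}-\theta n^{-1/2}W)^{-1}\varepsilon$ with standard Gaussian $\varepsilon$, under Assumption~\ref{ass}. Let $W$ be a linear combination of weights of types (i) and (ii). This includes the row-normalised directed nearest-neighbour graph. Suppose that $\|W\|_{\rm op}=o_P(\sqrt n)$ and that $n^{-1}\tr(W^2+W^\top W)\to I>0$ in probability. The log-likelihood ratio is
\[
\log\det(\mathrm{Id}-\theta n^{-1/2}W)+\theta n^{-1/2}\mathbf X^\top W\mathbf X-\frac{\theta^2}{2n}|W\mathbf X|^2 .
\]
Up to $o_P(1)$, the first term is $-\theta^2\tr(W^2)/2n$ and the last is $-\theta^2\tr(W^\top W)/2n$. The middle term is $\theta\Delta_n(W,h)$ with the Gaussian kernel. It is asymptotically normal because the eigenvalues of the quadratic form are uniformly negligible. Hence \eqref{eq:lan} holds, and the pattern frequencies match Moran's test with the true weights. For the uniform cloud and a nonzero Schwartz $w$, the two conditions follow from $\|W\|_{\rm op}\le C\max_sK_s$, Lemma~\ref{lem:clouds} and the law of large numbers, with $I=2\int w^2$.

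\medskip
The next theorem says how long the patterns have to be.

\begin{theorem}\label{thm:rate}
Let $\V_n$ be the uniform cloud and $W_{st}=w(|s-t|)$, where $w\in L^2(\R^d)$ is radial and nonzero. Let $h$ be a nonzero symmetric kernel and $\Delta_n=\Delta_n(W,h)$. Then there is $c>0$ such that
\[
1-e_m\ge c\,m^{-1/d}\qquad\text{for all }m\ge2 .
\]
If moreover $w$ is a Schwartz function on $\R^d$, and $h$ is Lipschitz or is the Gaussian kernel, then there is $C$ such that
\[
1-e_m\le C\,m^{-1/d}\log^2m\qquad\text{for all }m\ge2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The lower bound holds, with the same proof, if $\varphi(\Pi_s)$ is replaced by any square-integrable function of $(U_{s_0},\dots,U_{s_{m-1}})$. The order $m^{-1/d}$ is therefore the price of forgetting the geometry.

\begin{remark}\label{rem:single}
The overlap of the blocks is essential. Let $v_0=0,v_1,\dots$ be the neighbours of the origin in a unit Poisson process, and let $w$ be bounded with compact support. Once the geometry is averaged out, the score of one block has coefficients $b_{kl}=\E w(v_k-v_l)$. The directions of the $v_k$ are independent and uniform, so $|b_{kl}|\le C(1+k)^{-(d-1)/d}$. Also $\sum_l|b_{kl}|\le C$. Thus $\sum_{k,l<m}b_{kl}^2=O(m^{1/d})$, while the block with its geometry carries information of order $m$.
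\end{remark}

\section{Test statistics}\label{sec:stat}

Let $w$ be a radial Schwartz function with Fourier transform $\widehat w$, and define the filter
\[
g(\sigma)=(2\pi)^{-d}\int_{\R^d}\widehat w(\xi)\cos(|\xi|\sigma)\,d\xi,\qquad\sigma\in\R .
\]
By Fourier inversion, the mean of $g(\langle e,x\rangle)$ over unit vectors $e$ equals $w(x)$.

Fix a smooth function $f$ supported in $[1/2,3/4]$ with $\int_{\R^d}f(|x|)^2dx=1$. Give the $k$th neighbour the nominal radius $\hat r_k=(k/\kappa)^{1/d}$, and for $k\ne l$ put
\begin{equation}\label{eq:a}
a_{kl}=R^{-d}f(\hat r_k/R)\,f(\hat r_l/R)\,g(\hat r_l-\hat r_k).
\end{equation}
This vanishes if $k\ge m$ or $l\ge m$. With $a_{k\cdot}=\sum_{l\ne k}a_{kl}$ and $a_{\cdot\cdot}=\sum_ka_{k\cdot}$, the centred array
\[
a^\circ_{kl}=a_{kl}-\frac{a_{k\cdot}+a_{l\cdot}}{m-2}+\frac{a_{\cdot\cdot}}{(m-1)(m-2)},\qquad 0\le k\ne l<m,
\]
has zero row and column sums. Let $\Pi$ be the pattern of independent uniform variables $U_0,\dots,U_{m-1}$, and define
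\[
\varphi_m(\pi)=\sum_{k\ne l}a^\circ_{kl}\,\E[h(U_k,U_l)\mid\Pi=\pi],\qquad
\eta_m=\E\Var\bigl(h(U_0,U_1)\mid\Pi\bigr).
\]
Each conditional expectation depends on two ranks only. Given the neighbour lists and a table of these scores, $T_n(\varphi_m)$ takes $O(nm^2)$ operations, and the $m!$ frequencies need not be stored. Permuting the observations over the sites gives its exact null distribution given the cloud.

\begin{proposition}\label{prop}
Suppose that $n^{-1}\E\sum_sK_s^2\le K$. There are positive constants $\delta_0,m_0,C$, depending only on $d,w,f,\|h\|_2$ and $K$, with the following property. For $W_{st}=w(d_{st})$, $m\ge m_0$, $\delta\le\delta_0$ and $q=q_n(R,\delta)$,
\[
\E\bigl(\Delta_n(W,h)-T_n(\varphi_m)\bigr)^2\le C\Bigl(\delta^2R^{d-2}\log R+\frac{1+m\eta_m}{R}+R^{d-1}q+\sqrt q\Bigr).
\]
\end{proposition}

This finite-sample bound is proved in Appendix~\ref{app:eff}.

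\section{Identification of the spatial field}\label{sec:id}

We now turn from local to fixed alternatives. Let $\Po$ be a Poisson process of unit intensity. An \emph{isotropic model} assigns to each $v\in\Po\cup\{0\}$ the value $X(v)=G(Y(v),\varepsilon_v)$. Here $Y$ is a jointly measurable field that is ergodic under translations and whose law is invariant under all isometries. The function $G$ is measurable, the $\varepsilon_v$ are i.i.d.\ uniform, and $Y$, $\varepsilon$ and $\Po$ are independent. We require the marginal distribution function $F$ of $X$ to be continuous.

Let $\mathbf p_m$ be the law of the pattern at the origin, with equal values ordered by index. The \emph{$j$-point copula} at $(x_1,\dots,x_j)$ is the law of $(F(G(Y(x_i),\varepsilon_i)))_{i\le j}$.

\begin{theorem}\label{thm:id}
\leavevmode
\begin{enumerate}
\item[(i)] Two isotropic models with the same $\mathbf p_m$ for all $m$ have the same two- and three-point copulas at almost every configuration.
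\item[(ii)] There are two isotropic models with finite range of dependence, the same $F$, and the same $\mathbf p_m$ for all $m$, whose four-point copulas differ on a set of positive measure.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:id}. In particular, among strictly increasing transforms of ergodic isotropic Gaussian fields, the patterns determine the correlation function almost everywhere.

\begin{remark}
The threshold has a geometric explanation. Averaging over directions keeps only the lengths of $j$ wave vectors that sum to zero. Side lengths determine a triangle but not a quadrilateral. The corresponding fact that an isotropic bispectrum is a function of three wave numbers is well known; see Terdik (2013).
\end{remark}

\section{Conclusions}\label{sec:conc}

On locally equidistributed clouds, and against the alternatives of Theorem~\ref{thm:eff}, the spatial configuration adds no local power to the frequencies of long ordinal patterns. The optimal test uses one linear combination of the frequencies, so it avoids the $m!-1$ degrees of freedom of a Wald test. For uniformly scattered sites in the plane and Gaussian autoregressions with Schwartz weights, an efficiency loss $\epsilon$ requires $m$ of order $\epsilon^{-2}$, and this suffices up to logarithms.

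Some questions remain. The two bounds in Theorem~\ref{thm:rate} differ by a factor $\log^2m$. Theorem~\ref{thm:eff} does not cover general configuration-dependent weights, such as the row-normalised adjacency matrix of the undirected nearest-neighbour graph. We have not studied the size of the constants at small $m$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bandt, C., Keller, G. and Pompe, B. (2002). Entropy of interval maps via permutations. \emph{Nonlinearity} 15, 1595--1602.

Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102.

Baringhaus, L. and Gr\"ubel, R. (2026). Efficiency of pattern-based independence test. arXiv:2605.12296.

Burridge, P. (1980). On the Cliff--Ord test for spatial correlation. \emph{J. R. Stat. Soc. B} 42, 107--108.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

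H\'ajek, J. and \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.

Hallin, M., Ingenbleek, J.-F. and Puri, M. L. (1985). Linear serial rank tests for randomness against ARMA alternatives. \emph{Ann. Statist.} 13, 1156--1181.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 663--690.

L\'opez, F., Matilla-Garc\'ia, M., Mur, J. and Ruiz Mar\'in, M. (2010). A non-parametric spatial independence test using symbolic entropy. \emph{Reg. Sci. Urban Econ.} 40, 106--115.

Matheron, G. (1973). The intrinsic random functions and their applications. \emph{Adv. Appl. Probab.} 5, 439--468.

Micali, G., Garn\'es-Galindo, D., Matilla-Garc\'ia, M. and Ruiz-Mar\'in, M. (2026). Ordinal patterns based testing of spatial independence in irregular spatial structures. arXiv:2603.20783.

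Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

Terada, Y. and von Luxburg, U. (2014). Local ordinal embedding. \emph{Proc. 31st International Conference on Machine Learning}.

Terdik, G. (2013). Bispectrum for non-Gaussian homogenous and isotropic field on the plane. arXiv:1304.3656.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wei\ss, C. H. and Kim, H.-Y. (2024). Using spatial ordinal patterns for non-parametric testing of spatial dependence. \emph{Spat. Stat.} 59, 100800.

Weyl, H. (1939). \emph{The Classical Groups}. Princeton University Press.
\par\endgroup

\appendix

\section{Proof of Theorem \ref{thm:eff}}\label{app:eff}

We first record three facts. The Fourier transform of $g$ is a constant times $|\omega|^{d-1}\widehat w(|\omega|)$. Integration by parts gives
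\begin{equation}\label{eq:decay}
|g(\sigma)|+(1+|\sigma|)\,|g'(\sigma)|\le C(1+|\sigma|)^{-d}.
\end{equation}
For smooth $b$ supported in $[-1,1]$, $\lambda\ge1$ and $\sigma_0\in\R$, Parseval's identity and $|\widehat g(\omega)|\le C|\omega|^{d-1}$ give
\begin{equation}\label{eq:osc}
\Bigl|\int b(\tau)\,g(\lambda\tau-\sigma_0)\,d\tau\Bigr|\le C\|b\|_{C^{d+1}}\lambda^{-d}.
\end{equation}
Finally, for $|y|=\rho>0$, define spheroidal coordinates by $|z|=\mu-\rho\tau/2$ and $|z-y|=\mu+\rho\tau/2$. The image of Lebesgue measure on $\{\mu>\rho/2,\ |\tau|<1\}$ is
\begin{equation}\label{eq:coord}
c_d\,(\mu^2-\rho^2\tau^2/4)\,(\mu^2-\rho^2/4)^{(d-3)/2}\,(1-\tau^2)^{(d-3)/2}\,d\mu\,d\tau .
\end{equation}
In particular, for $\rho\le6R$ and any interval $J\subset[-1,1]$,
\begin{equation}\label{eq:vol}
\vol\{z:|z|\le3R,\ \tau\in J\}\le CR^d\int_J(1-\tau^2)^{-1/2}d\tau .
\end{equation}

For the array \eqref{eq:a}, let $A_{st}$ be the sum over all roots $u$ of $a_{kl}$, where $k,l$ are the indices of $s,t$ seen from $u$. Set $A=0$ if $|\V_n|<m$.

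\begin{lemma}[Back-projection]\label{lem:bp}
Let $s$ be $(R,\delta)$-regular, with $R\ge1$ and $\delta\le\delta_0$ small enough, and put $\rho=d_{st}$. If $\rho>2R$, then $A_{st}=0$. Otherwise
\[
|A_{st}-w(\rho)|\le C\delta(1+\rho)^{-1}+CR^{-1}(1+\rho)^{1-d}.
\]
\end{lemma}

\begin{proof}
Work in the rescaled cloud $V$, where $s=0$ and $t=y$. Write $\sigma(z)=|z-y|-|z|$ and
\[
H(z)=f(|z|/R)\,f(|z-y|/R)\,g(\sigma(z)).
\]

\emph{Step 1: from indices to distances.} Let $k,l$ be the indices of $0,y$ seen from a root $z$. By regularity, a ball of radius $r\le2R$ whose centre has norm at most $2R$ contains $\kappa r^d+O(\delta R^d)$ sites. For $r=2R$ this exceeds $m$. If $|z|>2R$, the open ball about $z$ of radius $|z|$ contains such a ball of radius $2R$, so $k\ge m$. Likewise $l\ge m$ if $|z|\le2R<|z-y|$. It follows that $a_{kl}=H(z)=0$ unless both $|z|$ and $|z-y|$ lie in $[R/3,R]$. This proves the first assertion.

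For the remaining roots, $\hat r_k=|z|+O(\delta R)$ and $\hat r_l=|z-y|+O(\delta R)$. Counting the sites in the open and closed shells between the two radii gives
\[
l-k=\kappa\bigl(|z-y|^d-|z|^d\bigr)+O\bigl(\delta R^{d-1}(1+|\sigma|)\bigr).
\]
Divide by $\kappa\sum_{i<d}\hat r_l^{\,i}\hat r_k^{\,d-1-i}$ to get $\hat r_l-\hat r_k=\sigma+O(\delta(1+|\sigma|))$. By \eqref{eq:decay},
\begin{equation}\label{eq:step1}
|R^da_{kl}-H(z)|\le C\delta\,(1+|\sigma(z)|)^{-2}.
\end{equation}

\emph{Step 2: from the sum to an integral.} For $j\in\mathbb Z$ let $S_j=\{z:|z|\le R,\ |\sigma(z)-j|\le1\}$. By \eqref{eq:vol}, $\vol S_j\le CR^d/(1+\rho)$ when $|j|\le\rho/2$. Using $\vol S_j\le CR^d$ for the other $j$, we obtain
\begin{equation}\label{eq:strips}
\sum_j(1+|j|)^{-2}(\vol S_j+R^{d-1})\le CR^d/(1+\rho).
\end{equation}
By regularity, the errors \eqref{eq:step1} therefore sum to at most $C\delta R^d/(1+\rho)$.

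View $H$ as a function of $(r,\sigma)$, where $r=|z|$. A smooth partition of unity in $\sigma$ writes $H=\sum_jH_j$, with $H_j$ supported in $|\sigma-j|\le1$ and $\iint|\partial_r\partial_\sigma H_j|\le C(1+|j|)^{-2}$. Moreover
\[
H_j(r,\sigma)=\iint\mathbf 1\{r'\le r\le R,\ \sigma'\le\sigma\le j+1\}\,\partial_r\partial_\sigma H_j(r',\sigma')\,dr'd\sigma'.
\]
Each indicator describes a subset of $S_j$ of the kind in Definition~\ref{def:reg}. Using \eqref{eq:strips} again,
\[
\Bigl|A_{st}-R^{-d}\int H(z)\,dz\Bigr|\le C\delta/(1+\rho).
\]

\emph{Step 3: the integral.} Put $\epsilon=\rho/R$. By \eqref{eq:coord},
\[
R^{-d}\int H=\int_{-1}^1g(\rho\tau)(1-\tau^2)^{(d-3)/2}Q_\epsilon(\tau)\,d\tau,
\]
where
\[
Q_\epsilon(\tau)=c_d\int_{\epsilon/2}^\infty f(\mu-\tfrac{\epsilon\tau}2)\,f(\mu+\tfrac{\epsilon\tau}2)\,(\mu^2-\tfrac{\epsilon^2\tau^2}4)\,(\mu^2-\tfrac{\epsilon^2}4)^{(d-3)/2}d\mu .
\]
Replacing $Q_\epsilon$ by the constant $Q_0$ gives the spherical mean of $g(\langle e,y\rangle)$, which is $w(\rho)$.

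The function $Q_\epsilon(\tau)$ is smooth in $(\epsilon,\tau)$ for $\epsilon\le1/2$, and each of its $\tau$-derivatives is bounded for $\epsilon\le2$. Hence $\|Q_\epsilon-Q_0\|_{C^{d+1}}\le C\epsilon$. For $\rho\le1$, the replacement costs $O(\epsilon)$. For $\rho>1$, split the integral with a smooth cutoff, and use \eqref{eq:osc} on $|\tau|\le3/4$ and \eqref{eq:decay} on $|\tau|\ge1/2$. The cost is then $O(\epsilon\rho^{-d})$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
As a function of real $l$, the quantity $R^da_{kl}$ has total variation at most $C$. We may therefore replace sums over $l$ by integrals. Then \eqref{eq:decay}, and \eqref{eq:osc} with $\lambda=R$, yield
\begin{equation}\label{eq:rows}
|a_{kl}|\le C/m,\qquad\sum_l|a_{kl}|\le C/R,\qquad|a_{k\cdot}|\le C/m .
\end{equation}
Hence $|a^\circ_{kl}-a_{kl}|\le C/m^2$ and $\sum_{k\ne l}(a^\circ_{kl})^2\le C/R$.

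At a regular site, Lemma~\ref{lem:bp} and summation over dyadic shells give
\[
\sum_t(A_{st}-W_{st})^2\le CK_s(\delta^2R^{d-2}+R^{-2})\log R .
\]
At any site, \eqref{eq:stone} and \eqref{eq:rows} give $|A_{st}|\le C$ and $\sum_t|A_{st}|\le CR^{d-1}$, while $\sum_tW_{st}^2\le CK_s$. Let $A^\circ$ be built from $a^\circ$ in the same way as $A$ from $a$. Then \eqref{eq:stone} also gives $\sum_t(A^\circ_{st}-A_{st})^2\le C/m$. Applying Cauchy--Schwarz to the sum of $K_s$ over irregular sites, we get
\begin{equation}\label{eq:AW}
\|A^\circ-W\|_n^2\le C\bigl(\delta^2R^{d-2}\log R+R^{-1}+R^{d-1}q+\sqrt q\bigr).
\end{equation}

It remains to pass from values to ranks. We have $\Delta_n(A^\circ,h)-T_n(\varphi_m)=n^{-1/2}\sum_u\xi_u$, where
\[
\xi_u=\sum_{k\ne l}a^\circ_{kl}Z_{kl},\qquad Z_{kl}=h(U_{u_k},U_{u_l})-\E[h(U_{u_k},U_{u_l})\mid\Pi_u].
\]
The array $(Z_{kl})$ is jointly exchangeable, with mean zero and variance $\eta_m$. So $\E Z_{kl}Z_{k'l'}$ is a linear combination of
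\[
1,\quad\mathbf 1_{k=k'},\quad\mathbf 1_{k=l'},\quad\mathbf 1_{l=k'},\quad\mathbf 1_{l=l'},\quad\mathbf 1_{(k,l)=(k',l')},\quad\mathbf 1_{(k,l)=(l',k')},
\]
with coefficients bounded by $4\eta_m$. The first five contribute nothing, since $a^\circ$ has zero row and column sums. Thus $\E\xi_u^2\le C\eta_m/R$.

Given the cloud, take the Hoeffding decomposition $\xi_u=\sum_{\emptyset\ne S\subset B(u)}\xi_{u,S}$ (Efron and Stein, 1981). Components with different $S$ are orthogonal, and each $S$ lies in at most $\gamma m$ blocks. Hence, given the cloud,
\begin{equation}\label{eq:hoeff}
\E\Bigl(\sum_u\xi_u\Bigr)^2=\sum_S\E\Bigl(\sum_u\xi_{u,S}\Bigr)^2\le\gamma m\sum_u\E\xi_u^2\le C|\V_n|\,m\eta_m/R .
\end{equation}
Since $K_s\ge1$, we have $\E|\V_n|\le Kn$. Combining \eqref{eq:hoeff} with \eqref{eq:norm} and \eqref{eq:AW} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
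The quantity $\sqrt{D_m}$ is subadditive in the score and is at most $\limsup_n(\E\Delta_n^2)^{1/2}$. Both types of weights have bounded $\|W\|_n$. By \eqref{eq:norm} and density, it suffices to treat one pair score with $h(u,v)=h_1(u)h_2(v)$, where $h_1,h_2$ are Lipschitz with mean zero.

\emph{Weights of type (i).} Fix $\beta'\in(d/2,\beta)$. Assumption~\ref{ass}(a) gives $\|W\|_n\le C\sup_r(1+r)^{\beta'}|w(r)|$. In this weighted norm, $w$ is a limit of smooth compactly supported radial functions. For these, apply Proposition~\ref{prop} with $\delta=\delta_R$ and $\eta_m\le C/m$ (Lemma~\ref{lem:eta}). Assumption~\ref{ass}(b) gives $D_m\to0$.

\emph{Weights of type (ii).} Let $m\ge2(j+1)$. Let $\hat F_u$ be the empirical distribution function of the outer values $U_{u_{j+1}},\dots,U_{u_{m-1}}$. The variable $h_1(\hat F_u(U_u))\,h_2(\hat F_u(U_{u_j}))$ is a function of $\Pi_u$. Let $\varphi(\Pi_u)$ be its centred version, and put $\xi_u=\varphi(\Pi_u)-h_1(U_u)h_2(U_{u_j})$.

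The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\sup_x|\hat F_u(x)-x|^4\le C/m^2$, so $\E\xi_u^2\le C/m$. Changing one outer value changes $\xi_u$ by $O(1/m)$. The sum $\sum_S|S|\E\xi_{u,S}^2$ equals the sum of the expected conditional variances in the single coordinates, and is therefore at most $C/m$. Further,
\[
\sum_{S\cap\{u,u_j\}=\emptyset}\E\xi_{u,S}^2=\Var\Bigl(\int_0^1h_1(\hat F_u(x))\,dx\int_0^1h_2(\hat F_u(x))\,dx\Bigr)\le C/m^2,
\]
because each integral is $O(\sup_x|\hat F_u(x)-x|)$.

For a given $S$, at most $\gamma(j+1)|S|$ roots satisfy $S\cap\{u,u_j\}\ne\emptyset$, and at most $\gamma m$ other blocks contain $S$. Treat these two groups separately in the identity in \eqref{eq:hoeff}. This gives $\E(\sum_u\xi_u)^2\le Cn/m$, so $D_m\le C/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A diagonal argument gives $m_n'\le m_n$ and functions $\varphi_n$ on $\mathcal S_{m_n'}$ with $T_n(\varphi_n)-\Delta_n\to0$ in $L^2$. We regard $\varphi_n$ as a function on $\mathcal S_{m_n}$. This does not change the statistic on the event $|\V_n|\ge m_n$, whose probability tends to one. The null law of $T_n$ does not depend on $F$. By \eqref{eq:lan} and Le Cam's third lemma, the test and the Neyman--Pearson test both have the stated limiting power.
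\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

The idea of the lower bound is as follows. If the back-projection of an array is close to $w$, then inserting one more site must change it very little. We combine such insertions so that their effect on the existing roots cancels exactly, and this forces the back-projection itself to be small.

Let $v_0=0,v_1,\dots$ be the points of $\Po\cup\{0\}$ ordered by norm, where $\Po$ is a unit Poisson process. Write $[x]=\kappa|x|^d$. The $[v_k]$ are the arrival times of a unit Poisson process $N$ on $[0,\infty)$. The directions of the $v_k$ are i.i.d.\ uniform and independent of $N$.

Now let $(a_{kl})_{k\ne l}$ be an \emph{arbitrary} symmetric array that vanishes when $\max(k,l)\ge m$. For two points $x,y$ of a configuration, let $A(x,y)$ be the sum over all roots of $a_{kl}$, where $k,l$ are the indices of $x,y$. We use the norm $\|A\|^2=\E\sum_{y\in\Po}A(0,y)^2$, computed in $\Po\cup\{0\}$, and its inner product. On deterministic functions of $y-x$ it is the norm of $L^2(\R^d)$. Constants below do not depend on $m$ or on the array.

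For a function $\psi$ of two or three points, $\bar\psi(r_1,r_2,\dots)$ is its mean when the points are independent and uniform on spheres of radii $r_1,r_2,\dots$ about the origin. We write $\bar w$ for this mean of $w(x-y)$. Define
\[
\Lambda(\zeta)=\sum_{k\ne l}a_{kl}\,\E\zeta(|v_k|,|v_l|).
\]
The Mecke formula lets us move the origin from a point of the pair to the root. Together with \eqref{eq:stone}, it gives, for every radial Schwartz function $w_0$,
\begin{equation}\label{eq:mt}
\langle w_0,A\rangle=\Lambda(\bar w_0),\qquad\E A(v_k,v_l)^2\le\gamma m\|A\|^2\quad(k<m,\ l\ne k).
\end{equation}

\begin{lemma}\label{lem:apriori}
$\max|a_{kl}|\le Cm^6\|A\|$.
\end{lemma}

\begin{proof}
Fix $k<l<m$. Exchange the norms of $v_l$ and $v_{l+1}$, keeping their directions. This preserves the law of $\Po$ and moves each of the two points by $b=|v_{l+1}|-|v_l|$. Seen from the origin, the old $v_l$ now has index $l+1$.

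Condition on $[v_{l+1}]-[v_l]\le\epsilon$, an event of probability at least $\epsilon/2$. Cover $\R^d$ by finitely many cones at the origin of angular diameter at most $\pi/6$. Take $M=C_1m$ and $M'=C_2m$ with $1\ll C_1\ll C_2$. For suitable constants, the following hold with conditional probability at least $3/4$:
\begin{enumerate}
\item[(1)] $|v_1|\ge c$ and $3|v_M|<|v_{M'}|\le Cm$;
\item[(2)] each cone contains $m$ of the points $v_1,\dots,v_M$ with norm at least $3|v_m|$.
\end{enumerate}
Under (1) we have $b\le C\epsilon$. Take distinct $i,j,j'\le M'$ with $i,j\ge1$. Given the norms, the direction of $v_j$ is uniform, so
\[
\bigl||v_i-v_j|-|v_i-v_{j'}|\bigr|\le4b
\]
has probability at most $C(\epsilon m)^{1/2}$. Choose $\epsilon=c'm^{-8}$ with $c'$ small. By a union bound, with conditional probability at least $1/2$, both (1) and (2) hold and no such triple exists.

On this event the exchange changes the contribution of no root other than the origin. Indeed, by (2) a root $v_i$ with $i>M$ has $m$ unmoved points closer than $v_k$, so it contributes zero before and after. For $1\le i\le M$, points beyond $v_{M'}$ are farther from $v_i$ than both points of the pair, and the order of the other distances is unchanged.

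Thus the value of $A$ at the pair changes by exactly $a_{k,l+1}-a_{kl}$. By \eqref{eq:mt},
\[
(a_{k,l+1}-a_{kl})^2\,\epsilon/4\le4\gamma m\|A\|^2 .
\]
Sum these increments from $l$ to $m-1$ and use $a_{km}=0$.
\end{proof}

Let $\D_i$ be the space of real functions on $(\R^d)^i$ that are radial in each variable and whose Fourier transform is smooth with compact support in $(\R^d\setminus\{0\})^i$. We write them as functions of the radii. The \emph{spectrum} of such a function is the set of $(|\xi_1|,\dots,|\xi_i|)$ in that support. Let
\[
\Eu=1+d^{-1}r\partial_r,\qquad\text{so that }\Eu\zeta=\partial_t(t\zeta)\text{ in the variable }t=\kappa r^d .
\]
We write $\Eu_i$ when it acts on $r_i$. Both $\Eu_i$ and multiplication by $r_i^2$ preserve these spaces and do not enlarge spectra.

Call $\Theta\in\D_3$ \emph{triangular} if its spectrum lies in the open cone $\mathcal C$ of triples satisfying the strict triangle inequalities. Put
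\[
\Lo\Theta(r_1,r_2)=\Theta(r_1,r_2,0)-\Eu_1[\Theta(r_1,r_2,r_1)]-\Eu_2[\Theta(r_1,r_2,r_2)].
\]
Finally, let $\jmath(kr)$ be the mean of $e^{i\langle\xi,x\rangle}$ over $|x|=r$, where $|\xi|=k$. The standard Bessel estimate is $|\jmath(r)|\le C(1+r)^{-(d-1)/2}$.

\begin{lemma}\label{lem:var}
If $\Theta$ is triangular, then $|\Lambda(\Lo\Theta)|\le C\,\|\Eu_3\Theta\|_{L^2(\R^{3d})}\,\|A-w\|$. The constant depends only on a compact subset of $\mathcal C$ containing the spectrum.
\end{lemma}

\begin{proof}
For $t_1\le t_2$ let $\alpha(t_1,t_2)=\E a_{1+N(t_1),\,2+N(t_2)}$, and extend $\alpha$ symmetrically. Let $\alpha_0(t)=\E a_{0,\,1+N(t)}$. Both functions are Lipschitz, and they and their derivatives decay exponentially. With $t_i=\kappa r_i^d$ and $t=\kappa r^d$, the Mecke formula gives
\begin{equation}\label{eq:Lam}
\Lambda(\zeta)=\iint\zeta\,\alpha\,dt_1dt_2+\int\bigl(\zeta(0,r)+\zeta(r,0)\bigr)\alpha_0\,dt .
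\end{equation}

Let $M(x,y,z)$ be the expected change of $A(x,y)$ when $z$ is added to $\Po\cup\{x,y\}$. The new point acts as a root, and it also shifts indices seen from the other roots. Since $\frac d{dt}\E b_{N(t)}=\E(b_{N(t)+1}-b_{N(t)})$ for a bounded sequence $b$,
\begin{align*}
M(x,y,z)={}&\alpha([x-z],[y-z])\\
&+\int\bigl(\mathbf 1_{|z-s|<|x-s|}\,\partial_1\alpha+\mathbf 1_{|z-s|<|y-s|}\,\partial_2\alpha\bigr)([x-s],[y-s])\,ds\\
&+\bigl(\mathbf 1_{|z-x|<|y-x|}+\mathbf 1_{|z-y|<|x-y|}\bigr)\,\alpha_0'([x-y]).
\end{align*}
Every square-integrable Poisson functional $\Psi$ satisfies $\Var\Psi\ge\int(\E[\Psi(\Po\cup\{z\})-\Psi(\Po)])^2dz$. This is the first term of the Fock space identity of Last and Penrose (2011). Since $w$ is deterministic, it follows that
\begin{equation}\label{eq:fock}
\iint M(0,y,z)^2\,dy\,dz\le\|A-w\|^2 .
\end{equation}

Write $\Eu_3\Theta=\int\prod_{i=1}^3\jmath(k_ir_i)\,\nu(k)\,dk$, where $\nu$ is smooth and supported on the spectrum. The image of Lebesgue measure under $(\xi_1,\xi_2)\mapsto(|\xi_1|,|\xi_2|,|\xi_1+\xi_2|)$ has a density $\vartheta$ that is smooth and positive on $\mathcal C$, because $d\ge2$. Define
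\[
\psi(x,y,z)=\iint e^{i\langle\xi_1,x-z\rangle+i\langle\xi_2,y-z\rangle}\,\frac\nu\vartheta(|\xi_1|,|\xi_2|,|\xi_1+\xi_2|)\,d\xi_1d\xi_2 .
\]
This function is translation invariant and Schwartz in the differences, and $\bar\psi=\Eu_3\Theta$. By Plancherel, $\|\psi(0,\cdot,\cdot)\|_2\le C\|\Eu_3\Theta\|_2$.

We integrate $\psi$ against $M$, moving the origin to the root in each term. Note that $\bar\psi=\Theta$ at $r_3=0$ and that $\int_0^t\bar\psi\,dt_3=t\,\Theta(r_1,r_2,r)$. Therefore
\begin{align*}
\iint(\psi M)(0,y,z)\,dy\,dz={}&\iint\bigl(\Theta(r_1,r_2,0)\,\alpha+t_1\Theta(r_1,r_2,r_1)\,\partial_1\alpha+t_2\Theta(r_1,r_2,r_2)\,\partial_2\alpha\bigr)\,dt_1dt_2\\
&+\int t\,\bigl(\Theta(0,r,r)+\Theta(r,0,r)\bigr)\,\alpha_0'\,dt .
\end{align*}
Integrate by parts; there are no boundary terms. We have $\Lo\Theta(0,r)=-\Eu[\Theta(0,r,r)]$, and likewise in the other variable. So \eqref{eq:Lam} identifies the result as $\Lambda(\Lo\Theta)$. Cauchy--Schwarz and \eqref{eq:fock} finish the proof.
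\end{proof}

\begin{lemma}\label{lem:dec}
There are $w_0\in\D_1$ with $\langle w,w_0\rangle\ne0$ and a triangular $\Theta_0$ with $\Lo\Theta_0\in\D_2$ such that
\[
\bar w_0=\Lo\Theta_0+r_1^2r_2^2\,\Omega .
\]
Here $\Omega$ is radial in each variable, and its Fourier transform is bounded with compact support in $(\R^d\setminus\{0\})^2$.
\end{lemma}

\begin{proof}
Let $G(k)=k^{2-d}$, or $G(k)=\log k$ if $d=2$. Suppose that $\zeta(r)=\int\jmath(kr)\,\mu(dk)$, where $\mu$ is a signed measure with compact support in $(0,\infty)$. Set
\[
\Gamma\zeta=\Bigl(\int d\mu,\ \int G\,d\mu\Bigr).
\]
The first entry is $\zeta(0)$. Multiplication by $r^2$ acts as minus the Laplacian on Fourier transforms. By Newton's shell theorem, the potential of $\widehat\zeta$ is a multiple of $\int G(\max(k,|\xi|))\,\mu(dk)$. It vanishes for all small and all large $|\xi|$ exactly when $\Gamma\zeta=0$. Hence $r^2\D_1$ is the kernel of $\Gamma$ in $\D_1$. It has codimension two, so $r^4\D_1$ has codimension four. Fix $e\in\D_1$ with $\Gamma e=(0,1)$.

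\emph{Step 1.} We claim that for each $b\in\D_1$ there is a triangular $\Theta$ with $\Lo\Theta-e\otimes r^4b\in r_1^2r_2^2\D_2$. By a partition of unity, we may assume that $b$ has spectrum in $[k,1.1k]$ for some $k>0$. Choose $p\in\D_1$ with spectrum in $[k,1.1k]$ and $p(0)=1$. Choose $\chi\in\D_1$ with spectrum in $[1.4k,1.6k]$ and $\Gamma\chi=(0,1)$.

Then $p\chi\in\D_1$, and the shell theorem gives $\Gamma(p\chi)=(0,1)$. Since $\Eu$ acts on $\jmath(kr)$ as $1+d^{-1}k\partial_k$, we get $\Gamma\Eu(p\chi)=(0,2/d)$. The function $\Theta=(r_2^2-r_3^2)\,r_2^2\,p(r_1)b(r_2)\chi(r_3)$ is triangular, and
\[
\Lo\Theta=-\Eu(p\chi)\otimes r^4b+\Eu(r^2p\chi)\otimes r^2b\equiv-\tfrac2d\,e\otimes r^4b\pmod{r_1^2r_2^2\D_2}.
\]
Multiplying $\Theta$ by $-d/2$ proves the claim. By symmetry it also holds for $r^4b\otimes e$.

\emph{Step 2.} Take $p,\chi$ as above with $k=1$. Let $\Theta$ be a linear combination of dilates of $p(r_1)p(r_2)\chi(r_3)$. Then $\Theta$ is triangular, and $\Lo\Theta\in\D_2$ is symmetric. Put $w_0=\Lo\Theta(0,\cdot)$. It is the same combination of dilates of the nonzero function $-\Eu(p\chi)$. Now
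\begin{equation}\label{eq:wbar}
\bar w_0(r_1,r_2)=(2\pi)^{-d}\int\widehat w_0(\xi)\,\jmath(|\xi|r_1)\,\jmath(|\xi|r_2)\,d\xi .
\end{equation}
So $\zeta=\bar w_0-\Lo\Theta$ has the form $\int\jmath(k_1r_1)\jmath(k_2r_2)\,d\mu$, with $\mu$ compactly supported in $(0,\infty)^2$. It is symmetric and vanishes at $r_1=0$. Applying $\Gamma$ in the first variable thus gives $(0,b_*)$, where $b_*\in\D_1$ depends linearly on $\Theta$.

Choose five dilates for which the corresponding dilates of $\Eu(p\chi)$ have disjoint spectra. Since $r^4\D_1$ has codimension four, some nontrivial combination has $b_*\in r^4\D_1$. For this combination $w_0\ne0$.

The function $\zeta'=\zeta-e\otimes b_*-b_*\otimes e$ is annihilated by $\Gamma$ in each variable. If $\mu'$ is its measure, the double potential
\[
\int G(\max(k_1,|\xi_1|))\,G(\max(k_2,|\xi_2|))\,d\mu'
\]
is continuous and vanishes when either $|\xi_i|$ is small or large. Hence $\zeta'=r_1^2r_2^2\Omega'$, with $\Omega'$ of the required kind. Step 1 handles the two subtracted terms. This gives the decomposition with some $w_0\ne0$.

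\emph{Step 3.} Every dilate of $w_0$ has such a decomposition. By Plancherel, $\lambda^{d/2}\langle w,w_0(\lambda\,\cdot)\rangle$ is, as a function of $\log\lambda$, the convolution of a nonzero function in $L^2(\R)$ with a nonzero smooth function of compact support. The Fourier transform of the latter has isolated zeros, so the convolution is not identically zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $I=2\|h\|_2^2\|w\|^2$. The upper bound follows from Proposition~\ref{prop}, Lemma~\ref{lem:clouds}(i) and Lemma~\ref{lem:eta}.

For the lower bound, normalise $\|h\|_2=1$. Fix $\varphi$ and set $a_{kl}=\frac12\E[\varphi(\Pi)h(U_k,U_l)]$. Given the cloud, the variables $h(U_s,U_t)$ over unordered pairs are orthonormal. Each is orthogonal to $\varphi(\Pi_u)$ unless both sites lie in $B(u)$. Bessel's inequality gives
\[
\E(\Delta_n-T_n(\varphi))^2\ge2\|A-W\|_n^2 .
\]
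Seen from one site, the uniform cloud converges to $\Po\cup\{0\}$ in total variation on bounded sets. By the cone argument, the values $A(0,y)$ are determined by the points within an almost surely finite stopping radius. Fatou's lemma gives $\liminf_n\|A-W\|_n\ge\|A-w\|$. Since $D_m$ is nonincreasing, it remains to show that $\|A-w\|^2\ge c/R$ for all large $m$ and all arrays.

Take $w_0,\Theta_0,\Omega$ from Lemma~\ref{lem:dec}. Let $\omega_R$ be the convolution of $\mathbf 1\{|x|\le4R\}$ with a fixed radial Schwartz function of integral one, whose Fourier transform is supported in a sufficiently small ball. Then $\Omega_R=\Omega\cdot(\omega_R\otimes\omega_R)$ lies in $\D_2$. Its spectrum lies in a compact subset of $(0,\infty)^2$ that does not depend on $R$.

Use a fixed finite partition of unity on that set to write $\Omega_R=\sum_i\Omega_{R,i}$. If the pieces are small enough, there are fixed $\chi_i\in\D_1$ with $\chi_i(0)=1$ such that each $\Omega_{R,i}\otimes\chi_i$ is triangular. Define
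\[
\Theta_R=(r_1^2-r_3^2)(r_2^2-r_3^2)\sum_i\Omega_{R,i}(r_1,r_2)\,\chi_i(r_3).
\]
It vanishes at $r_3=r_1$ and at $r_3=r_2$, so $\Lo\Theta_R=r_1^2r_2^2\Omega_R$. Moreover
\[
\|\Eu_3\Theta_R\|_2\le C\|(1+r_1^2)(1+r_2^2)\Omega_R\|_2\le C\|r_1^2r_2^2\Omega_R\|_2=C\|(\bar w_0-\Lo\Theta_0)(\omega_R\otimes\omega_R)\|_2 .
\]
The first inequality holds because convolution with a fixed Schwartz function is bounded on polynomially weighted $L^2$. The second is Poincar\'e's inequality for the compactly supported Fourier transform, applied in each variable.

By \eqref{eq:wbar}, Plancherel and the Bessel estimate, $\int\bar w_0(r_1,|y|)^2dy\le C(1+r_1)^{1-d}$. Integrating against $\omega_R^2$ in the first variable gives
\[
\|\Eu_3\Theta_R\|_2\le C\sqrt R .
\]

The remainder
\[
\bar w_0-\Lo\Theta_0-\Lo\Theta_R=(\bar w_0-\Lo\Theta_0)(1-\omega_R\otimes\omega_R)
\]
is uniformly bounded. On $\{r_1,r_2\le2R\}$ it is smaller than any power of $1/R$. Also $P(|v_m|>2R)\le e^{-cm}$. By Lemma~\ref{lem:apriori}, the value of $\Lambda$ at the remainder is $o(1)\|A\|$ as $m\to\infty$, uniformly over arrays.

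Now \eqref{eq:mt} and Lemma~\ref{lem:var}, applied to $\Theta_0+\Theta_R$, yield
\[
|\langle w,w_0\rangle|\le\|w_0\|\,\|A-w\|+|\Lambda(\bar w_0)|\le C\sqrt R\,\|A-w\|+o(1)\bigl(\|w\|+\|A-w\|\bigr).
\]
The left side is a positive constant. Hence $\|A-w\|^2\ge c/R$ for large $m$.
\end{proof}

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

\begin{proof}[Proof of (i)]
Let $U_k=F(X(v_k))$. By the ergodic theorem, the empirical distribution of the first $m$ values converges to $F$ almost surely. Since $F$ is continuous, the rank of $X(v_k)$ among them, divided by $m$, tends to $U_k$. Thus the $\mathbf p_m$ determine the law of the sequence $(U_k)$.

Fix a continuous function $H$ on $[0,1]^3$. Let $D(x_1,x_2,x_3)$ be the difference between its integrals under the three-point copulas of the two models. The function $D$ is bounded and invariant under simultaneous isometries. For all $1\le k_1<k_2<k_3$ we have $\E\bar D(|v_{k_1}|,|v_{k_2}|,|v_{k_3}|)=0$. In the variables $t_i=\kappa r_i^d$, this says that
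\[
\int_{0<t_1<t_2<t_3}\bar D\,e^{-t_3}\,t_1^a(t_2-t_1)^b(t_3-t_2)^c\,dt=0\qquad\text{for all integers }a,b,c\ge0 .
\]
By uniqueness of Laplace transforms, $\bar D=0$ almost everywhere on this sector. Permuting the arguments of $H$ gives the other sectors.

Let $\tilde D$ be the convolution of $D$ with the standard Gaussian density on $\R^{3d}$. It is real analytic and has the same invariance as $D$. Let $\nabla_i^2$ be the Laplacian in $x_i$. Each value $(\nabla_1^2)^a(\nabla_2^2)^b(\nabla_3^2)^c\tilde D(0)$ is the integral of $D$ against a product of radial functions, and so vanishes.

By translation invariance, $\nabla_3^2$ acts on $\tilde D$ as $|\nabla_1+\nabla_2|^2$. Hence every polynomial in $\nabla_1^2$, $\nabla_2^2$ and $\nabla_1\cdot\nabla_2$, applied to $\tilde D(x_1,x_2,0)$, gives zero at the origin.

Let $Q$ be a homogeneous term of the Taylor series of this function. It is $O(d)$-invariant, and is therefore a polynomial in $|x_1|^2$, $|x_2|^2$ and $\langle x_1,x_2\rangle$ (Weyl, 1939). Hence $Q(\nabla)Q=0$. But $Q(\nabla)Q$ is a positively weighted sum of the squared coefficients of $Q$, so $Q=0$. Thus $\tilde D=0$, and $D=0$ almost everywhere. Letting $H$ range over a countable dense set proves the claim for three points. The two-point copulas are marginals.
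\end{proof}

\begin{proof}[Proof of (ii)]
We first construct two laws for a cluster $z=(z_1,\dots,z_4)\in(\R^d)^4$ that look the same from every centre. Let $\partial_1,\partial_2$ be the first two coordinate derivatives on $\R^d$, and let $J=x^1\partial_2-x^2\partial_1$. Let $L$ be the determinant of the $3\times3$ matrix whose $i$th row is $(\partial_1,\partial_2,J)$ acting on $z_i$, for $i=1,2,3$. Entries in different rows commute, and the adjoint of $L$ is $-L$.

For any $y\in\R^d$, a column operation replaces $J$ by $J-y^1\partial_2+y^2\partial_1$. This operator generates rotations about $y$. Therefore $L$ annihilates every smooth function of $(|z_i-y|^2)_{i\le4}$. On the other hand, the isometry-invariant polynomial $p(z)=|z_1-z_4|^2|z_2-z_3|^2$ satisfies
\[
Lp=4\sum_{a=1}^2(z_1^a-z_4^a)(z_2^a-z_3^a).
\]

Choose a configuration in the open unit ball with six distinct positive pairwise distances and with $Lp\ne0$. Let $\psi\ge0$ be a nonzero smooth function with small support around it. Then $\int L\psi=0$ and $\int p\,L\psi=-\int\psi\,Lp\ne0$. Normalise the positive and negative parts of $L\psi$ to probability laws, and apply a Haar-distributed element of $O(d)$ to the cluster. Call the resulting laws $\nu_\pm$. For every $y$, they give the same law to $(|z_i-y|)_{i\le4}$, and yet $\int p\,d\nu_+\ne\int p\,d\nu_-$.

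Take a Mat\'ern hard-core process with minimal distance $10$ and intensity $\lambda>0$. Attach independent $\nu_\pm$-clusters to its points. Let $Y_\pm$ be the indicator of the union of the balls of radius $\epsilon$ about the cluster points, with $\epsilon$ so small that the balls are disjoint. Put $X_\pm(v)=Y_\pm(v)+\varepsilon_v$. These are isotropic models with finite range of dependence and the same continuous $F$.

Given the balls, the law of the sequence $(|v_k|,X_\pm(v_k))_{k\ge0}$ depends only on the distances of their centres from the origin. Given the hard-core process, these distances have the same law in both models. Hence all $\mathbf p_m$ agree.

Let $p_*$ be the product of $p$ and a continuous cutoff in the six distances, equal to one on the support of $\psi$. Because the distances are distinct, the cutoff can be taken so narrow that $p_*$ vanishes on every nontrivial relabelling of that support. For small $\epsilon$, four covered points with $p_*\ne0$ lie in the four different balls of one cluster. So, as $\epsilon\to0$,
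\[
(\kappa\epsilon^d)^{-4}\int\E\bigl[Y_\pm(0)Y_\pm(x_2)Y_\pm(x_3)Y_\pm(x_4)\bigr]\,p_*(0,x_2,x_3,x_4)\,dx\ \longrightarrow\ \lambda\int p\,d\nu_\pm .
\]
The two limits differ. For small $\epsilon$, the four-point moments of $Y_\pm$ therefore differ on a set of positive measure. Since $Y_\pm=\mathbf 1\{X_\pm>1\}$ and $F$ is common, so do the four-point copulas.
\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{lem:clouds}
In each of the following cases Assumption~\ref{ass} holds, and $n^{-1}\E\sum_sK_s^p$ is bounded for every $p$.
\begin{enumerate}
\item[(i)] The cloud consists of $n$ i.i.d.\ points with a continuous positive density $\lambda$ on a closed cube, and $\ell_s=(n\lambda(s))^{-1/d}$. One may take $\delta_R=CR^{-(d-1)/2}\sqrt{\log R}$. After rescaling, this includes the uniform cloud.
\item[(ii)] The cloud is the restriction of a simple stationary point process $N$ of unit intensity to a cube of volume $n$, with $\ell_s=1$, and
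\[
\E|N(S)-\vol S|^p\le C_p(1+\vol S)^{p/2}
\]
for all $p\ge2$ and all bounded Borel sets $S$. One may take $\delta_R=R^{1/4-(d-1)/2}$.
\end{enumerate}
\end{lemma}

The condition in (ii) holds when every cumulant of $N(S)$ is $O(\vol S)$, as for Poisson cluster processes whose cluster sizes have all moments. By Rosenthal's inequality it also holds for Mat\'ern hard-core processes.

\begin{proof}
We bracket the sets of Definition~\ref{def:reg}, allowing $|x|,|y|\le3R$. Write $y=x+\rho e$ with $|e|=1$. The second constraint restricts
\[
\tau=\frac{\rho-2\langle z-x,e\rangle}{|z-x|+|z-y|}\in[-1,1]
\]
to an interval. For $|z-x|\ge1/2$, this is Lipschitz in $(x,\rho,e)$ with constant $O(R)$.

Round these parameters, and the endpoints of both intervals, to a mesh $R^{-2d-1}$. Shrink or enlarge the intervals by $CR^{-2d}$, and remove or add the unit ball about the rounded $x$. This gives $R^{O(1)}$ pairs $S_-\subset S_+$ such that every $S$ lies between the members of one pair. By \eqref{eq:vol}, $\vol(S_+\setminus S_-)\le C$. Since $\delta_RR^{d-1}\to\infty$, it suffices to control these finitely many sets with $\delta_R/4$ in place of $\delta_R$.

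In case (i), the rescaled cloud about a site converges to $\Po\cup\{0\}$ in total variation on bounded sets. By Bernstein's inequality, each bracket fails with probability at most $2\exp(-c\delta_R^2R^{d-1})$. A union bound gives Assumption~\ref{ass}(b) when $C$ is large.

In case (ii), Markov's inequality bounds each failure probability by $C_pR^{-p/4}$. If no bracket fails, all points of $N$ in the unit cube are regular. By Cauchy--Schwarz, the expected number of irregular points there is smaller than any power of $1/R$. Sites within $4R$ of the boundary of the window form a vanishing fraction as $n\to\infty$. This gives (b).

For the moments in case (i), let $N_j$ count the sites within rescaled distance $2^j$ of $s$, and condition on $s$. Then
\[
K_s\le C+C\sum_{j\ge0}2^{-jd}|N_j-\E N_j|,
\]
and the $j$th term has $L^p$ norm $O(2^{-jd/2})$. In case (ii), the same bound with balls about the origin controls both the number of sites in the unit cube and all their $K_s$.
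\end{proof}

\begin{lemma}\label{lem:eta}
For a Lipschitz kernel, $\eta_m\le C/m$. For the Gaussian kernel, $\eta_m\le C\log^2m/m$.
\end{lemma}

\begin{proof}
The first claim holds because uniform order statistics have variance at most $1/m$.

For the second, note that $\Phi^{-1}(u)$ is a Lipschitz function of $\log(u/(1-u))$. The logit of the $i$th uniform order statistic is the difference of the logarithms of independent gamma variables with shapes $i$ and $m+1-i$. Its variance is at most $2/i+2/(m+1-i)$. Put $Z_k=\Phi^{-1}(U_k)$ and $b_k=\E[Z_k\mid\Pi]$. Then $\E(Z_k-b_k)^2\le C\log m/m$ and $|b_k|\le\sqrt{2\log m}$. Now write
\[
Z_0Z_1-b_0b_1=(Z_0-b_0)Z_1+b_0(Z_1-b_1).
\]
The second term has mean square $O(\log^2m/m)$. So does the first on the event $Z_1^2\le10\log m$. By Cauchy--Schwarz, the complementary event contributes $O(m^{-2})$.
\end{proof}

\end{document}
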